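# A SHORT PROOF OF FINITE TERMINATION AND CORRECTNESS OF THE WATERMELON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Wang and Xu that their watermelon algorithm solves every optimistic bilevel pure integer linear program with rational data in finitely many steps, with no assumption of feasibility or boundedness. The original proof uses Dickson's lemma to bound the optimal values of all the auxiliary scoop problems at once. We show that no such bound is needed. Each branch strictly raises an integer lower bound that has a fixed ceiling, so the search tree has no infinite path. Correctness follows from one elementary lemma by tracing a single point down the tree. The proof never uses the optimality of a scoop. It therefore also covers arbitrary feasible solutions of the scoop problems, including those chosen by Wang and Xu's alternative type I scoop problem.

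**Key words.** bilevel optimization, branch and bound, finite termination

**AMS subject classifications.** 90C10, 90C57

## 1. Introduction

We study the watermelon algorithm of Wang and Xu [13] for the bilevel integer linear programming (BILP) problem

$$\max_{x,y}\ c^\top x+d_1^\top y \tag{1.1}$$

$$\text{s.t. } A_1x+B_1y\le b_1, \tag{1.2}$$

$$x\in\mathbb Z^{n_1}, \tag{1.3}$$

$$y\in\arg\max_{\tilde y}\{d_2^\top\tilde y: A_2x+B_2\tilde y\le b_2;\ \tilde y\in\mathbb Z^{n_2}\}. \tag{1.4}$$

The upper level data $A_1,B_1,b_1,c,d_1$ are rational. The lower level data $A_2,B_2,b_2,d_2$ are integer, as can be arranged for rational data by scaling. The lower level has $m_2$ constraints. The formulation is optimistic: ties at the lower level are resolved in favor of the upper level.

The main result of [13], stated there as Theorems 6.3 and 6.4, is that on every such instance the algorithm stops and gives a correct answer. The answer is an optimal solution, a declaration of infeasibility, or a declaration of unboundedness. The delicate part is termination, since the variables need not be bounded and a node of the search tree may contain infinitely many integer points.

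We prove both theorems for the unchanged algorithm and under the same hypotheses. The argument consists of Lemma 4.1 and section 6, and it assumes no lemma of [13].

## 2. Literature review

The branch-and-bound algorithm of Moore and Bard [9] and the branch-and-cut algorithm of DeNegre and Ralphs [2] assume a bounded relaxation. Xu and Wang [14] required known bounds on the upper level variables. Boundedness is also the basis of the termination proofs of Gaar et al. [6] and Tanınmış et al. [12] for nonlinear integer bilevel problems.

Wang and Xu [13] dispensed with such assumptions by branching on polyhedra built from improving directions of the lower level. Their termination proof rests on Dickson's lemma [4], by which every subset of $\mathbb Z_+^m$ has finitely many minimal elements. It is the only earlier proof of their theorem that we know of. Improving directions were also used for intersection cuts by Fischetti et al. [5], and were studied systematically by Battista and Ralphs [1] for bounded relaxations. More recently, Sugishita and Carvalho [11] settled the complexity of BILP without boundedness, using a finite test set to write the feasible region as the integer points of finitely many polyhedra. Their argument concerns the problem rather than this algorithm.

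Our proof draws on three existing ideas. First, Lemma 4.1 is the improving direction criterion of [13, Lemmas 4.1–4.3]; see also [1, Proposition 1]. Second, inequality (6.1) below appears in the proof of [13, Lemma 4.4], where it shows that a new bound is tighter than the old one. Third, proving termination by excluding infinite paths from a finitely branching tree is a classical method, due to König [7] and familiar from Dershowitz and Manna [3]. Our contribution is the observation that this method and that inequality suffice, so that the boundedness analysis in [13] can be omitted.

## 3. Prerequisite

For a point $p=(x,y)$, write

$$\varphi(p)=c^\top x+d_1^\top y,\qquad g(p)=A_2x+B_2y.$$

Subscripts $j$ and $k$ denote components, and vector inequalities are componentwise. For $l\in(\mathbb Z\cup\{-\infty\})^{m_2}$ and $u\in\mathbb Z^{m_2}$, define the *slice*

$$P(l,u)=\{p\in\mathbb Z^{n_1}\times\mathbb Z^{n_2}: A_1x+B_1y\le b_1;\ l\le g(p)\le u\},$$

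and let $P=P(\{-\infty\}^{m_2},b_2)$. The *relaxation* $\mathcal R(l,u)$ maximizes $\varphi$ over $P(l,u)$. The *lower level problem* $\mathcal L(x)$ is the maximization problem in (1.4).

A point is *bilevel feasible* if it satisfies (1.2)–(1.4). Every such point lies in $P$. Following [13], we call the other points of $P$ *seeds*. Thus $(x,y)\in P$ is a seed exactly when $\mathcal L(x)$ has a feasible solution better than $y$. The BILP is *infeasible* if there is no bilevel feasible point, and *unbounded* if $\varphi$ is not bounded above on these points.

We use two textbook facts [10], both of which also underlie [13].

* **Integer programming.** An integer linear program (ILP) with rational data is infeasible, is unbounded, or has an optimal solution. A finite procedure determines which case holds and finds an optimal solution in the last case.
* **Farkas' lemma.** For a rational matrix $B$ and a rational vector $d$, either $B^\top\mu=d$ for some $\mu\ge0$, or some rational vector $r$ satisfies $Br\le0$ and $d^\top r>0$.

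## 4. Motivation

The algorithm removes seeds by cutting away *scoops*, which are sets of the form $\{p:g(p)\le b_2-t\}$. Call a vector $t\in\mathbb Z_+^{m_2}$ *valid* if

$$d_2^\top\Delta y\ge1\quad\text{and}\quad B_2\Delta y\le t\quad\text{for some }\Delta y\in\mathbb Z^{n_2}. \tag{4.1}$$

The next lemma contains all that we need to know about scoops.

**Lemma 4.1.** *A point $p\in P$ is a seed if and only if $g(p)\le b_2-t$ for some valid $t$.*

*Proof.* The "only if" direction: Let $p=(x,y)$, and let $y'$ be a feasible solution of $\mathcal L(x)$ that is better than $y$. Put $\Delta y=y'-y$ and $t=b_2-g(p)\in\mathbb Z_+^{m_2}$. Then $d_2^\top\Delta y\ge1$ by integrality, and $B_2\Delta y=A_2x+B_2y'-g(p)\le t$.

The "if" direction: Take $\Delta y$ as in (4.1). Then $A_2x+B_2(y+\Delta y)\le g(p)+t\le b_2$, so $y+\Delta y$ is feasible for $\mathcal L(x)$ and better than $y$. ∎

In this notation, the type I and type II scoop problems of [13] are

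$$\mathcal S^{\rm I}(p):\quad \min_{t}\Big\{\sum_j t_j:\ t\text{ valid};\ g(p)\le b_2-t\Big\},$$

$$\mathcal S^{\rm II}(l,u):\quad \min_{t,\,q}\Big\{\sum_j t_j:\ t\text{ valid};\ q\in P(l,u);\ g(q)\le b_2-t\Big\}.$$

Both become ILPs when $\Delta y$ is included as a variable. Both have a nonnegative objective, so each has an optimal solution whenever it is feasible.

A point outside a scoop satisfies $g_k(p)\ge(b_2-t)_k+1$ for some $k$, and the algorithm creates one branch for each $k$. The idea of our proof is that the first use of branch $k$ makes the lower bound on $g_k$ finite. That bound may be very far below $(b_2)_k$, but from then on it can be raised only finitely many times. There is no need to know in advance how far below it is.

## 5. The watermelon algorithm for BILP

We restate the algorithm of [13, section 5] with its original step labels. A *node* is a triple $(l,u,z)$, where $z$ is a bound inherited from its parent. The algorithm keeps a list of active nodes and an *incumbent* solution with objective value $\zeta^*$. While there is no incumbent, $\zeta^*=-\infty$.

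**Step 0 (Initialization).** Start with no incumbent and with the root $(\{-\infty\}^{m_2},b_2,+\infty)$ as the only active node. Go to Step 1.

**Step 1 (Node management).** Discard all active nodes with $z\le\zeta^*$ or $l\not\le u$.

* 1(a) If the list is empty and there is an incumbent, return it as optimal.
* 1(b) If the list is empty and there is no incumbent, return "infeasible."
* 1(c) Otherwise, select any active node $(l,u,z)$, remove it from the list, and go to Step 2.

**Step 2 (Relaxation).** Solve $\mathcal R(l,u)$.

* 2(a) If it is infeasible, go to Step 1.
* 2(b) If it is unbounded, go to Step 6.
* 2(c) If it has an optimal solution $p^{\rm R}=(x^{\rm R},y^{\rm R})$ with $\varphi(p^{\rm R})\le\zeta^*$, go to Step 1.
* 2(d) Otherwise, go to Step 3 with an optimal solution $p^{\rm R}=(x^{\rm R},y^{\rm R})$.

**Step 3 (Lower level).** Solve $\mathcal L(x^{\rm R})$.

* 3(a) If it is unbounded, return "infeasible." Otherwise, let $y^{\rm L}$ be an optimal solution and put $p^{\rm L}=(x^{\rm R},y^{\rm L})$.
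* 3(b) If $d_2^\top y^{\rm R}=d_2^\top y^{\rm L}$, make $p^{\rm R}$ the incumbent and go to Step 1.
* 3(c) Otherwise, if $p^{\rm L}$ satisfies (1.2) and $\varphi(p^{\rm L})>\zeta^*$, make $p^{\rm L}$ the incumbent. If this update occurs and $\varphi(p^{\rm L})=\varphi(p^{\rm R})$, go to Step 1.
* 3(d) In all remaining cases, go to Step 4.

**Step 4 (Type I scoop).** Take $t$ from an optimal solution of $\mathcal S^{\rm I}(p^{\rm R})$, and go to Step 5.

**Step 5 (Multiway disjunction).** For $k=1,\dots,m_2$, add to the list the $k$th *child* $(l^k,u^k,z')$, where

$$l^k_j=\begin{cases}(b_2-t)_k+1&\text{if }j=k,\\ l_j&\text{otherwise,}\end{cases}\qquad u^k_j=\begin{cases}\min\{u_j,(b_2-t)_j\}&\text{if }j<k,\\ u_j&\text{otherwise.}\end{cases} \tag{5.1}$$

Here $z'$ is the optimal value of $\mathcal R(l,u)$, taken to be $+\infty$ if that problem is unbounded. Go to Step 1.

**Step 6 (Type II scoop).** Solve $\mathcal S^{\rm II}(l,u)$.

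* 6(a) If it is infeasible, return "unbounded." Otherwise, take $t$ from an optimal solution.
* 6(b) If $t=0$, return "infeasible."
* 6(c) Otherwise, go to Step 5.

Every step is well defined. By (5.1), all nodes have $u\le b_2$, so $P(l,u)\subseteq P$. In particular, $\mathcal L(x^{\rm R})$ has the feasible solution $y^{\rm R}$. Step 4 is reached only when $y^{\rm L}$ is better than $y^{\rm R}$. In that case $p^{\rm R}$ is a seed, and $\mathcal S^{\rm I}(p^{\rm R})$ is feasible by Lemma 4.1.

## 6. Proofs of finite termination and correctness

The two theorems below hold for every node selection rule and every choice among optimal solutions of the subproblems.

**Theorem 6.1.** *The watermelon algorithm stops after finitely many steps on every instance of (1.1)–(1.4).*

*Proof.* Whenever Step 5 is executed, the scoop contains a point $q\in P(l,u)$. This point is $p^{\rm R}$ after Step 4, and it is part of the solution of $\mathcal S^{\rm II}(l,u)$ after Step 6. Hence

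$$l\le g(q)\le b_2-t\le b_2. \tag{6.1}$$

By (5.1) and (6.1), passing to the $k$th child replaces $l_k$ by a strictly larger integer that is at most $(b_2)_k+1$, and leaves the other components of $l$ unchanged. A strictly increasing sequence of integers that is bounded above is finite. Thus a path down the tree passes to a $k$th child only finitely often for each $k$, and so every path is finite.

It follows that only finitely many nodes are created. Otherwise, starting at the root, we could repeatedly move to a child with infinitely many descendants and obtain an infinite path. Each node is selected at most once, and processing it requires at most three ILPs. ∎

For correctness, we check the three early exits directly and then follow one point down the tree.

**Theorem 6.2.** *On every instance of (1.1)–(1.4), the answer returned by the watermelon algorithm is correct.*

*Proof.* *Steps 3(a) and 6(b).* We claim that $t=0$ is valid in both cases. This is immediate in Step 6(b). In Step 3(a), no $\mu\ge0$ satisfies $B_2^\top\mu=d_2$, since otherwise $\mu^\top(b_2-A_2x^{\rm R})$ would bound the objective of $\mathcal L(x^{\rm R})$. Farkas' lemma gives a rational $r$ with $B_2r\le0$ and $d_2^\top r>0$, and clearing denominators gives (4.1) with $t=0$. By Lemma 4.1, every point of $P$ is then a seed, so the BILP is infeasible.

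*Step 6(a).* Since $\mathcal S^{\rm II}(l,u)$ is infeasible, Lemma 4.1 shows that $P(l,u)$ contains no seed. All its points are therefore bilevel feasible. As $\mathcal R(l,u)$ is unbounded, so is the BILP.

*Steps 1(a) and 1(b).* The tests in Steps 2 and 3 ensure that every incumbent is bilevel feasible and that $\zeta^*$ never decreases. It suffices to show that no bilevel feasible point has an objective value above the final $\zeta^*$. Suppose that $p$ is such a point. Then $\varphi(p)>\zeta^*$ throughout the run.

Say that a node $(l,u,z)$ *holds* $p$ if $p\in P(l,u)$ and $\varphi(p)\le z$. The root holds $p$. Choose a deepest node $(l,u,z)$ that holds $p$.

This node was not discarded in Step 1, because $l\le g(p)\le u$ and $z\ge\varphi(p)>\zeta^*$. Since the list ended empty, the node was selected. Its processing did not end in Step 2(a), because $p\in P(l,u)$. Nor did it end in Step 2(c), 3(b), or 3(c), because each of these leaves $\zeta^*\ge\varphi(p^{\rm R})\ge\varphi(p)$. Therefore Step 5 was applied to it with a valid $t$.

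Since $p$ is not a seed, Lemma 4.1 gives an index $k$ with $g_k(p)>(b_2-t)_k$. Take the least such $k$. Then $g_j(p)\le(b_2-t)_j$ for $j<k$, and $g_k(p)\ge(b_2-t)_k+1$ by integrality. By (5.1), $p\in P(l^k,u^k)$. Also $\varphi(p)\le z'$, since $p$ is feasible for $\mathcal R(l,u)$. So the $k$th child holds $p$, contrary to the choice of the node. ∎

## 7. Alternative scoop problems

Neither proof uses the objective function of a scoop problem. This gives a stronger statement at no cost.

**Corollary 7.1.** *Theorems 6.1 and 6.2 remain true if Steps 4 and 6 take $t$ from arbitrary feasible solutions of the respective scoop problems, provided that each is produced in finite time and that Step 6(a) is taken exactly when $\mathcal S^{\rm II}(l,u)$ is infeasible.*

*Proof.* The only properties of $t$ used in section 6 are that it is valid and that its scoop contains a point of $P(l,u)$. Every feasible solution has these properties. ∎

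The corollary applies to the alternative type I scoop problem of [13, section 7]. That problem minimizes the number of positive components of $t$, over the same vectors $t$ as $\mathcal S^{\rm I}(p^{\rm R})$. The resulting algorithm, called `WaterM-II`, was the fastest on average in the experiments of [13]. The original termination proof does not cover it as written, because its optimal vectors $t$ need not be uniformly bounded. The next example shows that its search trees need not be uniformly bounded either.

*Example 1.* Consider the infeasible instance

$$\max_{x,y}\big\{0:\ x=0;\ y\le-1;\ y\in\arg\max_{\tilde y}\{\tilde y:\tilde y\le0;\ \tilde y\in\mathbb Z\}\big\}.$$

Here $g(p)=y$, $b_2=0$, and the valid values of $t$ are the positive integers. Every feasible solution of a relaxation is optimal, and so is every feasible $t$ in the alternative scoop problem. No incumbent is ever found.

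Fix any integer $K\ge1$. At the root, the algorithm may choose $y^{\rm R}=-K$ and $t=K$, which creates one child with $l=-K+1$. It may continue with $y^{\rm R}=-i$ and $t=i$ for $i=K-1,\dots,1$. The last node has $l=0$ and an infeasible relaxation. This run creates $K+1$ nodes. Thus every run is finite, but with unrestricted tie breaking no single number bounds the lengths of all runs on this instance.

## 8. Comparison with the previous proof

The termination proof in [13] has four stages:

1. It introduces an auxiliary parametric ILP and proves that its value function is monotone.
2. It applies Dickson's lemma to bound that function uniformly [13, Lemma 6.1].
3. It expresses both scoop problems through that function and transfers the bound to them [13, Lemma 6.2].
4. It deduces that the node parameters range over a finite set, and notes that no two nodes have the same parameters [13, Theorem 6.3].

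The proof of Theorem 6.1 needs none of these stages. It examines one component of $l$ along one path, and uses only the fact that integers bounded above cannot increase forever. In particular, it needs no finite set of minimal vectors and no test set.

The longer argument does have a by-product. For the original scoop objective, it shows that the tree size has a bound depending only on the instance, although it gives no explicit value. That bound is not part of the statement of the theorem, and we do not reprove it. Example 1 shows that it fails in the generality of Corollary 7.1.

For correctness, our proof consolidates the original ideas. The argument in [13] draws on nine lemmas (Lemmas 3.1 and 4.1–4.8 there) and refers to standard branch-and-bound reasoning for the remaining steps. Here Lemma 4.1 is the only lemma, and the branch-and-bound reasoning is written out in full.

## 9. Conclusions

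We have given a short proof that the watermelon algorithm is finite and correct on all instances of (1.1)–(1.4). Termination follows from the branching rule and the fact that each scoop meets the slice being split. It does not depend on the size of the scoop. An implementation may therefore change the objective of either scoop problem, or stop solving it at the first feasible solution, without losing either guarantee. How such choices affect the size of the tree is a question for further study.
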